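# Algorithmic Stability in Fair Allocation of Indivisible Goods with a Random Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon and Larson showed that no deterministic algorithm for indivisible goods is envy-free up to one good (EF1), approximately Pareto optimal, and stable under small mistakes that preserve an agent's ranking of the goods. We show that one random seed removes this obstacle. For $n$ agents with positive additive valuations over $m$ goods, we give an algorithm whose every outcome is exactly EF1 and has Nash product within a factor $1+\varepsilon$ of the optimum. With probability at least $1-m^{O(n)}\lambda/\varepsilon$, no ranking-preserving mistakes of relative size $\lambda$ change the allocation, even if all agents make them at once. Here a mistake is measured against the larger of the good's value and the agent's $n$-th highest value. For fixed $n$, the expected running time is polynomial.

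We also show that some relaxation of EF1 or Pareto optimality is necessary. With three or more agents, no lottery over EF1 and exactly Pareto optimal allocations has expected utilities that are continuous in the profile. Finally, exact Pareto optimality can be kept, with utilities stable up to $1+\varepsilon$ and a failure bound polynomial in both $n$ and $m$, if envy of up to $1+\varepsilon$ times one good is allowed.

## 1 Introduction

Algorithms that divide goods fairly and efficiently ask people for numbers, and people supply those numbers imprecisely. Menon and Larson [ML20] observed that under maximum Nash welfare, the rule used by Spliddit, a few misplaced points out of a thousand can cost an agent more than a third of her utility. They asked for algorithms that are *stable* under small mistakes that leave an agent's ranking of the goods intact.

They proved that exact stability is incompatible with EF1 and approximate Pareto optimality (PO). For two agents, they gave an exponential-time algorithm under which a small mistake changes an agent's utility by a factor of at most about 2. They left open both larger numbers of agents and polynomial running time.

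All of their algorithms are deterministic. A familiar way to stabilize an algorithm is to round its input to a randomly shifted grid, so that a small mistake rarely changes the rounded input. Unfortunately, rounding destroys fairness, as Table 1 shows.

| | $g_1$ | $g_2$ | $g_3$ | $g_4$ |
|---|---|---|---|---|
| A | 397 | 201 | 201 | 201 |
| A, rounded | 400 | 200 | 200 | 200 |
| B | 10 | 330 | 330 | 330 |

*Table 1: Rounding can break EF1.*

For the rounded values, giving $g_1$ to A and the rest to B maximizes Nash welfare. For the actual values, this allocation is not EF1, since $397<402$. Similar examples exist however fine the grid is. What we need is an efficient allocation that is EF1 for all the valuations that rounding fails to distinguish.

We prove that such an allocation always exists, provided the rankings are kept exact (Theorem 2). This yields our main result (Theorem 3): an algorithm for any number of agents that is always EF1 and $(1+\varepsilon)$-PO, and whose output survives all ranking-preserving mistakes of size $\lambda$ except with probability $m^{O(n)}\lambda/\varepsilon$. On that event nobody's bundle changes, so agents are also protected from each other's mistakes. For every fixed $n$, the algorithm runs in expected polynomial time.

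We also show that the $\varepsilon$ cannot be removed. For $n\ge3$, under any randomized algorithm that is always EF1 and PO, arbitrarily small simultaneous mistakes can change some agent's expected utility by a factor of at least 1.04 (Theorem 1). The $\varepsilon$ can, however, be moved from efficiency to fairness, if utilities only need to be approximately stable (Theorem 4).

The failure bound in Theorem 3 is exponential in $n$, and its constants are large. It establishes what is possible as mistakes become small, and is not a numerical guarantee for instances of Spliddit's size.

## 2 Preliminaries

There are $n\ge 2$ agents and a set $\mathcal G$ of $m>n$ goods, so $m\ge3$. (If $m\le n$, a Pareto optimal matching of the goods to distinct agents is EF1 and PO, and can be chosen from the rankings alone.) Each agent $i$ has an additive valuation $v_i$ with real values $v_i(g)>0$. We write $\mu_i$ for the $n$-th largest of the $m$ numbers $v_i(g)$.

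A *partial allocation* is a tuple $A=(A_1,\dots,A_n)$ of disjoint bundles. It is an *allocation* if the bundles cover $\mathcal G$. Its *Nash product* is $\mathrm{NW}(A)=\prod_i v_i(A_i)$, and $\mathrm{OPT}>0$ denotes the largest Nash product. When $A$ is clear, we write $u_i=v_i(A_i)$.

**Definition 1 (EF1).** An allocation is *envy-free up to one good* if, for all $i\ne j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$.

**Definition 2 ($\beta$-PO [ML20]).** An allocation $A$ is *$\beta$-Pareto optimal* if no allocation gives every agent at least her utility in $A$ and gives some agent more than $\beta$ times that utility. PO means 1-PO.

Note that $\mathrm{NW}(A)\ge\mathrm{OPT}/\beta$ implies that $A$ is $\beta$-PO.

**Observation 1.** *In an EF1 allocation, $u_i\ge\mu_i$ for every $i$.*

*Proof.* Either $i$ holds one of her $n$ best goods, or another agent holds two of them. ∎

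### 2.1 Stability

**Definition 3 (neighbouring profiles).** For $\lambda>0$, the set $N_\lambda(v)$ consists of the profiles $v'$ such that, for every agent $i$ and all goods $g,h$,

- $v_i(g)\ge v_i(h)$ if and only if $v'_i(g)\ge v'_i(h)$, and
- $|v'_i(g)-v_i(g)|\le\lambda\max\{v_i(g),\mu_i\}$.

In words, every agent may err, as long as she keeps her ranking and each error is small. The first condition is the one in [ML20]. The second covers all relative errors of at most $\lambda$. It also covers the errors $\|v'_i-v_i\|_1\le\alpha$ of [ML20], with $\lambda=\alpha/\mu_i$. For $v'\in N_\lambda(v)$ and any bundle $S$,

$$|v'_i(S)-v_i(S)|\le\lambda\,\big(v_i(S)+m\mu_i\big).\tag{1}$$

A *randomized algorithm* is a family of deterministic algorithms $\mathcal M_s$ indexed by a random seed $s$. We write $v_i(\mathcal M_s(v'))$ for the value under $v_i$ of the bundle that $i$ receives when $v'$ is reported.

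**Definition 4 (stability at rate $L$).** A randomized algorithm is *stable at rate $L$* if, for every profile $v$ and every $\lambda>0$,

$$\Pr_s\big[\mathcal M_s(v')=\mathcal M_s(v)\text{ for all }v'\in N_\lambda(v)\big]\ge1-L\lambda .$$

### 2.2 Some Q & A on the definitions

**Is randomization acceptable when goods are divided only once?** The usual objection is that a fair lottery can have unfair outcomes. Our fairness and efficiency guarantees hold for every seed, and only stability is probabilistic. The quantifier over $v'$ is inside the probability, so the mistakes may even depend on the seed.

**Is randomization needed?** Yes. A deterministic algorithm satisfying Definition 4 is locally constant on the convex set of profiles with given rankings. It therefore depends only on the rankings. By [ML20, Theorem 1], it cannot be both EF1 and $\beta$-PO on all profiles, for any fixed $\beta$.

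**Why must mistakes preserve rankings?** Suppose two agents value each of three goods at 1. Every EF1 allocation gives some agent a single good, and it ceases to be EF1 if her value for that good drops slightly. Without the ranking condition, no allocation would be EF1 on the whole neighbourhood.

**Why does $\mu_i$ appear?** The other agents may take $i$'s $n-1$ best goods, so $\mu_i$ is the utility on which she can rely. For two agents we can replace it by the total value of the goods (Corollary 1).

## 3 Related work

**Stability and inaccurate preferences.** The closest work is [ML20]. Its notion of stability concerns one erring agent and her own utility, whereas Definition 4 concerns all agents and the entire allocation. On the other hand, its two-agent algorithm is deterministic and exactly PO, meets a stronger fairness criterion, and depends only on how agents order bundles. Theorem 3 has none of these properties.

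Konev et al. [KPKP26] study how many goods must move to restore EF1 after one value changes. They show that an allocation that withstands every such change need not exist. They also show that when an EF1 constraint is tight in a maximum Nash welfare allocation, moving any good to the envious agent preserves the Nash product. Claim 1 below is a related statement for nearly tight constraints in nearly optimal allocations. Dang et al. [DHM+26] bound the envy caused by noisy values, and Halpern and Shah [HS21] study EF1 and welfare when only rankings are available.

**Lotteries and continuity.** Freeman, Shah and Vaish [FSV20] implement the fractional maximum Nash welfare allocation as a lottery whose outcomes satisfy a relaxation of EF1. Its expected utilities are continuous in positive valuations. Theorem 1 shows that no lottery over EF1 and PO allocations has this property when $n\ge3$. For divisible bads, Bogomolnaia et al. [BMSY19] proved that efficiency, envy-freeness and continuity are incompatible.

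**Techniques that we borrow.** Claim 1 refines the transfer argument by which Caragiannis et al. [CKM+19] proved that maximum Nash welfare is EF1. Our redraft step is a constrained round robin in the sense of Aziz et al. [AHMS19], and the last step of Algorithm 1 uses envy cycles [LMMS04]. Randomly shifted grids are standard in consensus estimates [GH03] and replicable algorithms [ILPS22], and related ideas appear in Lipschitz continuous algorithms [KY23]. Section 5 uses an isolation argument [MVV87, BV06].

## 4 Exact stability with a random seed

### 4.1 Can a stable randomized algorithm be EF1 and exactly PO?

For three or more agents it cannot, even if we ask only that expected utilities be continuous.

**Theorem 1.** *Let $n\ge3$, and let $\mathcal M$ be a randomized algorithm whose every output is EF1 and PO. For every $\lambda>0$ there are a profile $v$ on $10n-5$ goods, a profile $v'\in N_\lambda(v)$, and an agent $j$ such that*

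$$\mathbb E\,v_j(\mathcal M_s(v))\ge10.4\qquad\text{and}\qquad\mathbb E\,v_j(\mathcal M_s(v'))\le10 .$$

*Proof.* Let $\eta=\min\{\lambda,1/5\}$. There are $10n-8$ *tokens*, worth 1 to everyone, and three goods $h_1,h_2,h_3$ of *sizes* $c_1=2$, $c_2=3$, $c_3=4$. Tokens have size 1, so the total size is $10n+1$.

The two agents in $\{1,2,3\}\setminus\{t\}$ *want* $h_t$, and everyone else values it at $1/2$. For $j\in\{1,2,3\}$, define the profile $v^j$ as follows. An agent $i$ who wants $h_t$ values it at $c_t-\eta$ if $j\in\{i,t\}$, and at $c_t$ otherwise. The three profiles have the same rankings and all $\mu_i=1$, so $v^2,v^3\in N_\lambda(v^1)$.

Fix an allocation that is EF1 and PO for $v^j$. We make three observations.

**i) An agent who wants $h_t$ but does not hold it has at least $c_t$ tokens.** Since $10n-8>7n$, somebody has at least 8 tokens. By EF1, everyone has utility at least 7. The agent's goods other than tokens are worth at most $7-c_t+1/2$ to her. So she has at least $c_t-1/2$ tokens, and hence at least $c_t$.

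**ii) Each $h_t$ is held by an agent who wants it, and agent $j$ holds only tokens.** If the holder of $h_t$ did not want it, she could trade it for one token with an agent who does, and both would gain. Now suppose that $j$ holds $h_t$, so $t\ne j$. The other agent who wants $h_t$ values it at exactly $c_t$, and she has at least $c_t$ tokens. Trading $h_t$ for $c_t$ tokens leaves her indifferent and benefits $j$, contradicting PO.

**iii) Every agent in $\{j\}\cup\{4,\dots,n\}$ holds at most 10 tokens and nothing else.** By ii), these agents hold only tokens. Suppose one of them has at least 11. By EF1, every agent has utility at least 10, and so by ii) a bundle of size at least 10. The holder of $h_j$ is a different agent, whose utility is strictly below her bundle's size. Her bundle thus has size at least 11. The sizes add up to at least $10n+2$, which is impossible.

At $v^1$, agents 2 and 3 therefore hold goods of total size at least 21, and their utilities add up to at least $21-\eta$. So some $j\in\{2,3\}$ has expected utility at least 10.4 at $v^1$. At $v^j$, she always receives at most 10 tokens and nothing else. ∎

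**Remark.** The two profiles differ in three agents' reports. Changing these one at a time shows that a single agent's mistake can change somebody's expected utility by a factor greater than 1.01. The affected agent need not be the one who erred.

### 4.2 Allocations whose fairness survives mistakes

A strict ranking $\succ_i$ of the goods is *consistent* with $v_i$ if $g\succ_i h$ implies $v_i(g)\ge v_i(h)$. Given such rankings, let $A_j^{-i}$ denote $A_j$ with its $\succ_i$-best good removed. For $\varepsilon\in(0,1]$, put

$$\delta=\varepsilon\,(6m)^{-6n-6}.$$

**Definition 5 (safe pair).** An ordered pair $(i,j)$ of distinct agents is *safe* if at least one of the following holds.

- **(a)** $v_i(A_j^{-i})\le(1-\delta)\,v_i(A_i)$.
- **(b)** $|A_j^{-i}|\le|A_i|$, and for every $r\le|A_j^{-i}|$, agent $i$ ranks her $r$-th best good in $A_i$ above her $r$-th best good in $A_j^{-i}$.

In words, the EF1 constraint either has room to spare or follows from the ranking alone.

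**Theorem 2.** *For every positive additive profile $v$, all consistent strict rankings, and every $\varepsilon\in(0,1]$, there is an allocation with Nash product at least $e^{-\varepsilon/4}\,\mathrm{OPT}$ in which every pair is safe. This allocation is EF1 for every profile in $N_{\delta/(3m)}(v)$.*

We first give an overview. In a nearly optimal allocation, condition (a) can fail only if $j$'s bundle consists of almost equal goods, together with negligible ones. We then lose little by treating $j$ as an agent who only counts her goods. Among such agents, a round robin secures (b) whenever the envied bundle has exactly one more good. We deal with any other unsafe pair by moving a good to the envious agent. Each conversion to counting magnifies the accumulated error, so the main task is to show that there are at most $2n$ conversions.

We begin with the structure of nearly tight constraints.

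**Claim 1.** *Let $\delta\le\theta\le(6m)^{-6}$ and $\kappa=40m^2\theta$. Let $A$ be a partial allocation with $\mathrm{NW}(A)\ge e^{-\theta}\mathrm{OPT}$ in which $(i,j)$ violates (a). For $g\in A_j$, put $a_g=v_i(g)/u_i$ and $b_g=v_j(g)/u_j$. Let $a^*=\max_{g\in A_j}a_g$ and $\sigma=a^*/(1+a^*)$. Then:*

1. *$\sigma\ge1/m$;*
2. *every $g\in A_j$ has $b_g\le\kappa$ or $|b_g-\sigma|\le\kappa$, and the latter holds whenever $a_g=a^*$.*

*Proof.* All sums are over $A_j$. The failure of (a) says that

$$\sum_g a_g>1-\delta+a^*.\tag{2}$$

Since $2\le |A_j|\le m-1$, we get $a^*>(1-\delta)/(m-2)\ge1/(m-1)$. This proves the first part.

Moving $g$ from $j$ to $i$ cannot raise the Nash product above $\mathrm{OPT}$. Thus $(1+a_g)(1-b_g)\le e^\theta\le1+2\theta$. Consequently both

$$p_g=b_g-\frac{a_g}{1+a_g}+2\theta\qquad\text{and}\qquad q_g=\frac{a_g}{1+a_g}-\frac{a_g}{1+a^*}$$

are nonnegative. Using $\sum_g b_g=1$ and (2),

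$$\sum_g(p_g+q_g)\le2\theta|A_j|+\delta\le2m\theta.\tag{3}$$

Next we bound $a^*$. Since $p_g\geq 0$, we have $\sum_g a_g/(1+a_g)\le1+2m\theta$. The function $x/(1+x)$ is increasing and subadditive. By (2), the goods of $A_j^{-i}$ therefore contribute at least $(1-\delta)/(2-\delta)\ge0.4$ to this sum. Hence $\sigma\le0.6+2m\theta\le2/3$, that is, $a^*\le2$.

It follows that $q_g\ge a_g(a^*-a_g)/9$, so (3) gives $a_g(a^*-a_g)\le18m\theta$. The larger of the two factors is at least $a^*/2\ge1/(2m)$. So $a_g$ is within $36m^2\theta$ of either 0 or $a^*$. Finally, (3) gives

$$\Big|b_g-\frac{a_g}{1+a^*}\Big|=|p_g+q_g-2\theta|\le2m\theta,$$

and the second part follows. ∎

Note that $\kappa\le1/(1000m^4)$ whenever the claim applies.

Our procedure maintains a partial allocation with nonempty bundles, a *pool* of unallocated goods, and a set $C$ of *counting agents*. Each $j\in C$ has a threshold $\tau_j>0$ and holds only goods that she values at $\tau_j$ or more.

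A *redraft* redistributes the goods held by $C$ among $C$, as follows. Consider all redistributions that respect the thresholds, and keep those that maximize $\prod_{j\in C}|A_j|$. For each of them, let $\pi_{r,j}$ be the position in $\succ_j$ of the $r$-th best good of $A_j$, where position 1 is best and $\pi_{r,j}=\infty$ if $|A_j|<r$. Choose the redistribution for which the sequence

$$(\pi_{1,j})_{j\in C},\ (\pi_{2,j})_{j\in C},\ \dots,\ (\pi_{m,j})_{j\in C}$$

is lexicographically smallest. The current distribution is a candidate, so the product of sizes does not decrease and the bundles stay nonempty.

**Claim 2.** *After a redraft, if $i,j\in C$ and $|A_j|=|A_i|+1$, then $(i,j)$ satisfies (b).*

*Proof.* Otherwise, for some $r\le|A_i|$, agent $i$ ranks $r+1$ goods of $A_j$ above her own $r$-th best good. She values all of them at $\tau_i$ or more. One of them is not among $j$'s own $r$ best goods in $A_j$. Move it to $i$.

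This respects the thresholds and exchanges the two bundle sizes, so the product of sizes is unchanged. In the first $r$ blocks of the sequence, only $i$'s entries change. None of them increases, and $\pi_{r,i}$ decreases. This contradicts the choice of the redraft. ∎

> **Algorithm 1: repair**
>
> *Input:* a profile $v$, consistent strict rankings, and $\varepsilon$. All choices are made by fixed deterministic rules.
>
> 1. Find an allocation $A$ with $\mathrm{NW}(A)\ge e^{-\delta}\mathrm{OPT}$. Set $C=\emptyset$.
> 2. While there is an unsafe pair $(i,j)$, perform the applicable step below and then redraft.
>    - **Join** (if $j\notin C$). Let $u=v_j(A_j)$. Move to the pool all $g\in A_j$ with $v_j(g)<u/(2m)$. Set $\tau_j$ to $j$'s least value for a remaining good, and add $j$ to $C$.
>    - **Transfer** (if $j\in C$). Remove $i$ from $C$ if she belongs to it. Move the $\succ_i$-best good of $A_j$ to $A_i$.
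> 3. Find an agent $j$ with $v_i(A_j)\le(1+\frac1{4m})\,v_i(A_i)$ for all $i$. Give her the pool and return $A$.

A join leaves $j$ her best good, and an unsafe pair has $|A_j|\ge2$. So no bundle becomes empty.

To measure the error, give each agent a *credit* $w_i$, equal to $\tau_i|A_i|$ if $i\in C$ and to $u_i$ otherwise. Define the *deficit*

$$D=\ln\frac{\mathrm{OPT}}{\prod_iw_i}=\ln\frac{\mathrm{OPT}}{\mathrm{NW}(A)}+\sum_{i\in C}\ln\frac{u_i}{w_i}.\tag{4}$$

Every term on the right is nonnegative, and hence at most $D$. Put $\theta_t=(6m)^{3t}\delta$, so that $\theta_{2n}=\varepsilon(6m)^{-6}$.

**Claim 3.** *At most $m$ transfers occur in a row. For $t\le2n$, as long as at most $t$ joins have occurred, $D\le\theta_t$.*

*Proof.* Each transfer reduces the number of goods held by $C$, and a redraft preserves that number. This proves the first statement.

Neither a redraft nor a removal from $C$ increases $D$. Consider moving the good in a transfer with $|A_j|=k+1$. Since (a) fails, agent $i$ values this good at more than $(1-\delta)u_i/k$. The product of credits is multiplied by at least

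$$\Big(1+\frac{1-\delta}{k}\Big)\frac{k}{k+1}=1-\frac{\delta}{k+1}\ge e^{-\delta}.$$

So a transfer increases $D$ by at most $\delta$.

We now use induction on $t$. Before the first join, $D\le\delta=\theta_0$. Consider join number $t+1\le 2n$, and apply Claim 1 with $\theta=\theta_t$. Since $\kappa<1/(2m)<\sigma-\kappa$, the discarded goods have $b_g\le\kappa$, and the retained ones have $|b_g-\sigma|\le\kappa$. Each good therefore loses at most $2\kappa u$ of credit, and $j$'s new credit is at least $(1-2m\kappa)u$.

Thus the join increases $D$ by at most $4m\kappa=160m^3\theta_t$. Until the next join,

$$D\le\theta_t+160m^3\theta_t+m\delta\le\theta_{t+1}.\qquad∎$$

An agent may leave $C$ and join it again. The next claim shows that this requires a large increase in her threshold.

**Claim 4.** *If one of the first $2n+1$ joins is by an agent who has joined before, then her new threshold is at least $2m$ times her previous one.*

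*Proof.* Put $\theta=\theta_{2n}$ and $\kappa=40m^2\theta$. By Claim 3, $D\le\theta$ at all times before this join.

Call the agent $i$, and consider the transfer in which she last left $C$. Just before it, let $|A_i|=\ell$ and $|A_j|=k+1$, where $j\in C$ is the agent who gave her a good. The pair $(i,j)$ was unsafe and the previous iteration ended with a redraft. By Claim 2, $\ell\ne k$.

By (4), $u_j\le e^\theta\tau_j(k+1)$. Each good of $A_j$ thus makes up a share of at least $(1-\theta)/(k+1)$ of $u_j$. Since the shares sum to 1, each is within $\theta$ of $1/(k+1)$. Likewise, each good of $A_i$ makes up a share of $u_i$ within $\theta$ of $1/\ell$. Applying Claim 1 to the transferred good gives

$$\Big|\sigma-\frac1{k+1}\Big|\le\kappa+\theta\le2\kappa.$$

Let $u$ be $i$'s utility just after the transfer. Let $y$ be her value for the new good and $x$ her value for any old one. Then $y/u=\sigma$, and the old shares have been multiplied by $1-\sigma$. Hence

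$$\Big|\frac yu-\frac{\ell}{\ell(k+1)}\Big|\le2\kappa\qquad\text{and}\qquad\Big|\frac xu-\frac{k}{\ell(k+1)}\Big|\le3\kappa.$$

The integers $k$ and $\ell$ are positive and distinct. Also $\ell(k+1)\le m^2/4$, because $\ell+k+1\le m$. Since $5\kappa\le1/m^2$, we obtain

$$\min\{x,\ y,\ |x-y|\}\ge u/m^2.\tag{5}$$

An agent outside $C$ loses no goods, so $i$ still has these two goods when she is about to join again. Let $u'$ be her utility at that moment. Applying Claim 1 to her bundle, either $\min\{x,y\}\le\kappa u'$ or $|x-y|\le2\kappa u'$. By (5),

$$u'\ge\frac{u}{2\kappa m^2}\ge4m^2u.$$

Her new threshold is at least $u'/(2m)\ge2mu$, and her previous threshold was at most $u$. ∎

*Proof of Theorem 2.* We first show that the loop ends. Let $f_i$ be $i$'s initial utility until she first joins, and her most recent threshold afterwards. Agents outside $C$ lose no goods, and agents in $C$ hold a good that meets their threshold. So $f_i\le u_i$ always, and $\prod_if_i\le\mathrm{OPT}$.

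Initially $\prod_if_i\ge e^{-\delta}\mathrm{OPT}$. An agent's first join multiplies this product by at least $1/(2m)$. Suppose there were $2n+1$ joins. At most $n$ of them are first joins, and by Claim 4 each of the others multiplies the product by at least $2m$. The product would then be at least $2m\,e^{-\delta}\mathrm{OPT}>\mathrm{OPT}$, which is impossible.

So there are at most $2n$ joins. By Claim 3, the loop ends after at most $2n(m+1)$ iterations. At that point all pairs are safe and $\mathrm{NW}(A)\ge e^{-\theta}\mathrm{OPT}$, where $\theta=\theta_{2n}$. Note that $\theta\le\varepsilon/4$ and $e^\theta\le1+\frac1{4m}$.

The agent sought in line 3 exists. Otherwise every agent would be envied by a factor greater than $1+\frac1{4m}$, so there would be a cycle of such envy. Rotating the bundles along it would raise the Nash product above $\mathrm{OPT}$.

Similarly, the pool $P$ satisfies $v_i(P)\le u_i/(4m)$ for each $i$, since it could be given to $i$. So for the chosen agent $j$ and any $i\ne j$, we have $v_i(A_j\cup P)\le(1+\frac1{2m})u_i$. Removing $i$'s best good from this bundle leaves a value of at most

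$$\Big(1-\frac1m\Big)\Big(1+\frac1{2m}\Big)u_i\le\Big(1-\frac1{2m}\Big)u_i .$$

Thus $(i,j)$ satisfies (a) in the output. Enlarging an agent's own bundle preserves both (a) and (b), so all other pairs remain safe.

Finally, let $\lambda=\delta/(3m)$ and $v'\in N_\lambda(v)$. The rankings are consistent with $v'$, so (b) implies the EF1 constraint for $v'$. The output is EF1 for $v$, so $u_i\ge\mu_i$ by Observation 1. For a pair satisfying (a), inequality (1) now shows that the values of $A_i$ and $A_j^{-i}$ each change by at most $\lambda(m+1)u_i\le\delta u_i/2$. So this constraint also holds for $v'$. ∎

### 4.3 round-and-repair: A stable, EF1 and $(1+\varepsilon)$-PO algorithm

Let $\rho=\delta/(6m)$, and let the seed $s$ be uniform in $[1,1+\rho)$. For $x>0$, define

$$z(x)=\lfloor\log_{1+\rho}(x/s)\rfloor,\qquad x^-=(1+\rho)^{z(x)},\qquad x^+=(1+\rho)^{z(x)+2}.$$

For every seed, $(1-2\rho)x\le x^-\le x\le x^+\le(1+3\rho)x$.

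> **Algorithm 2: round-and-repair**
>
> 1. Let $\succ_i$ rank the goods by $v_i$, breaking ties by index.
> 2. Set $\hat v_i(g)=(v_i(g)+\mu_i)^+-\mu_i^-$ for all $i$ and $g$.
> 3. Return the output of Algorithm 1 on $\hat v$, the rankings $\succ_i$, and $\varepsilon$.

**Theorem 3.** *Consider $n\ge2$ agents with positive additive valuations over $m>n$ goods, and let $\varepsilon\in(0,1]$.*

1. *For every profile and every seed, round-and-repair returns an EF1 allocation with Nash product at least $\mathrm{OPT}/(1+\varepsilon)$. In particular, the allocation is $(1+\varepsilon)$-PO.*
2. *The algorithm is stable at rate $(6m)^{6n+9}/\varepsilon$.*
3. *For fixed $n$ and rational input, its expected running time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* **Fairness and efficiency.** For a fixed agent, $\hat v_i(g)$ is a nondecreasing function of $v_i(g)$. So $\succ_i$ is consistent with $\hat v_i$. Moreover,

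$$v_i(g)\le\hat v_i(g)\le v_i(g)+3\rho\,v_i(g)+5\rho\,\mu_i.\tag{6}$$

By Theorem 2, every pair in the output $A$ is safe for $\hat v$. Observation 1 and $\hat v\ge v$ give $\hat v_i(A_i)\ge\mu_i$. Summing (6) over $A_i$ and using $m\ge3$,

$$v_i(A_i)\ge(1-3\rho-5m\rho)\,\hat v_i(A_i)\ge(1-\delta)\,\hat v_i(A_i).\tag{7}$$

If $(i,j)$ satisfies (a) for $\hat v$, then (7) gives $v_i(A_i)\ge\hat v_i(A_j^{-i})\ge v_i(A_j^{-i})$. If it satisfies (b), then $v_i(A_i)\ge v_i(A_j^{-i})$ because $\succ_i$ is consistent with $v_i$. So $A$ is EF1 for $v$.

The optimal Nash product for $\hat v$ is at least that for $v$. By (7), the Nash product of $A$ under $v$ is therefore at least

$$(1-\delta)^ne^{-\varepsilon/4}\,\mathrm{OPT}\ge e^{-\varepsilon/2}\,\mathrm{OPT}\ge\mathrm{OPT}/(1+\varepsilon).$$

**Stability.** We may assume $\lambda\le1/4$, since otherwise the bound is trivial. The output depends only on the rankings and on the $n(m+1)$ integers $z(\mu_i)$ and $z(v_i(g)+\mu_i)$.

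Every $v'\in N_\lambda(v)$ has the same rankings as $v$. In particular, each agent has the same $n$-th best good, so $|\mu'_i-\mu_i|\le\lambda\mu_i$. Hence each of the $n(m+1)$ arguments $x$ stays in the interval $[(1-2\lambda)x,(1+2\lambda)x]$.

The function $z$ is constant on this interval unless the interval contains a point $s(1+\rho)^k$ with $k\in\mathbb Z$. On a logarithmic scale, the interval has length at most $8\lambda$. The shift $\ln s$ ranges over exactly one period of the grid, with density at most $2/\rho$. So the interval contains a grid point with probability at most $16\lambda/\rho$. By a union bound, the output is constant on $N_\lambda(v)$ except with probability at most

$$\frac{16n(m+1)\lambda}{\rho}\le\frac{(6m)^2\lambda}{\rho}=\frac{(6m)^{6n+9}}{\varepsilon}\,\lambda .$$

The running time is analysed in Appendix A. ∎

**Remark.** On the event in Definition 4, the allocation computed from the mistaken reports is the one that the true values would have produced. It is therefore EF1 and $(1+\varepsilon)$-PO for the true values, which the algorithm never saw.

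For two agents, we can state the guarantee in the error model of [ML20]. We borrow their device of handling a very valuable good separately, and make its threshold random.

**Corollary 1.** *Consider two agents whose positive additive valuations each sum to $T$. For $\varepsilon\in(0,1]$, there is a randomized algorithm that is always EF1 and $(1+\varepsilon)$-PO, with the running time in Theorem 3, and with the following property. For every profile $v$ and $\alpha>0$, except with probability at most $(6m)^{22}\alpha/(\varepsilon T)$, no ranking-preserving mistakes with $\|v'_i-v_i\|_1\le\alpha$ change the allocation.*

*Proof.* Draw $\xi$ uniformly from $[1/2,3/4]$, independently of $s$. If some agent values a good above $\xi T$, take the first such agent, give her that good, and give everything else to the other agent. This allocation is EF1. It is also PO, because every bundle that the chosen agent likes at least as much contains that good. If there is no such agent, run round-and-repair.

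Mistakes cannot affect the test unless $\xi T$ is within $\alpha$ of one of the two agents' highest values. This has probability at most $16\alpha/T$. If round-and-repair is used on $v$, then both agents have $\mu_i\ge T/(4m)$, so the mistakes lie in $N_\lambda(v)$ with $\lambda=4m\alpha/T$. By Theorem 3, the total failure probability is at most

$$\Big(16+\frac{4m(6m)^{21}}{\varepsilon}\Big)\frac{\alpha}{T}\le\frac{(6m)^{22}\alpha}{\varepsilon T}.\qquad∎$$

## 5 Approximate stability with exact Pareto optimality

Theorem 1 forces us to relax either efficiency or fairness. We now show that a slight relaxation of fairness also suffices, if we ask only for approximately stable utilities. The argument is simpler, and its bound is polynomial in $n$.

Let $\varepsilon\in(0,1]$ and $\eta=\varepsilon/m\le1/3$. Draw weights $\omega_1,\dots,\omega_n$ independently and uniformly from $[1,1+\eta]$. Let $\mathcal M_\omega(v)$ be an allocation that maximizes $F_v(A)=\sum_i\omega_i\ln v_i(A_i)$. We make no claim about running time.

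**Theorem 4.** *For positive additive valuations, every output $A$ of $\mathcal M_\omega$ is PO and satisfies, for all $i\ne j$,*

$$v_i(A_i)\ge v_i(A_j)-(1+\varepsilon)\max_{g\in A_j}v_i(g).$$

*For every $v$ and $\lambda>0$, with probability at least $1-700\,n^2m^3(\ln m)\,\lambda/\varepsilon^3$, all $v'\in N_\lambda(v)$ and all agents $i$ satisfy*

$$\frac1{1+\varepsilon}\le\frac{v_i(\mathcal M_\omega(v'))}{v_i(\mathcal M_\omega(v))}\le1+\varepsilon .$$

*Proof.* **Fairness and efficiency.** A maximizer has nonempty bundles and is PO. Fix $i\ne j$, and define $a_g$, $b_g$ and $a^*$ as in Claim 1. Moving $g$ from $j$ to $i$ does not increase $F_v$, so

$$1-b_g\le(1+a_g)^{-1/(1+\eta)}\le1-\frac1{1+\eta}\cdot\frac{a_g}{1+a_g}.$$

The second step uses $(1-x)^q\le1-qx$ for $x,q\in[0,1]$. Summing over $A_j$,

$$\sum_{g\in A_j}\frac{a_g}{1+a_g}\le1+\eta.\tag{8}$$

Hence $1+a^*\ge(1-\eta)\sum_ga_g\ge\sum_ga_g-\eta m\,a^*$. Multiplying by $u_i$ gives the fairness bound.

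We also have $u_i\ge\mu_i/2$. Indeed, if $i$ holds none of her $n$ best goods, then some $j$ holds two of them. In that case (8) gives $2\mu_i/(u_i+\mu_i)\le4/3$.

**Stability.** We may assume $\lambda\le1/(100m)$, since otherwise the bound is trivial. Let $A$ and $A'$ be the outputs for $v$ and for some $v'\in N_\lambda(v)$. We have $v_i(A_i)\ge\mu_i/2$ and $v'_i(A'_i)\ge(1-\lambda)\mu_i/2$. By (1), the latter implies $v_i(A'_i)\ge\mu_i/3$.

Applying (1) again, $\ln v_i$ and $\ln v'_i$ differ by at most $5m\lambda$ on both $A_i$ and $A'_i$. Since the weights are at most $4/3$ and $A'$ maximizes $F_{v'}$,

$$F_v(A')\ge F_v(A)-\Delta,\qquad\text{where }\Delta=14nm\lambda.$$

Fix an agent $i$ and all weights except $\omega_i$. For an allocation $B$ with nonempty bundles, put $y(B)=\ln v_i(B_i)$. Call $\omega_i$ *bad* if two allocations within $\Delta$ of the maximum of $F_v$ have $y$-values more than $\varepsilon/2$ apart. Since $e^{\varepsilon/2}\le1+\varepsilon$, it suffices to bound the probability that some weight is bad.

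Round every $y(B)$ up to a multiple of $\varepsilon/4$, and let $Y$ be the resulting set. The $y$-values lie in the $m$ intervals $[\ln v_i(g),\,\ln v_i(g)+\ln m]$. Therefore $|Y|\le6m(\ln m)/\varepsilon$.

If $\omega_i$ is bad, then for some $c\in Y$ one of the two allocations has $y\le c$ and the other has $y\ge c+\varepsilon/4$. Thus

$$\Big|\max_{y(B)\ge c+\varepsilon/4}F_v(B)-\max_{y(B)\le c}F_v(B)\Big|\le\Delta.$$

The difference inside the absolute value increases in $\omega_i$ with slope at least $\varepsilon/4$. So for each $c$, this inequality confines $\omega_i$ to an interval of length at most $8\Delta/\varepsilon$. A union bound over $i$ and $c$ gives a failure probability of at most

$$n\cdot\frac{6m\ln m}{\varepsilon}\cdot\frac{8\Delta}{\varepsilon\eta}=\frac{672\,n^2m^3(\ln m)\,\lambda}{\varepsilon^3}.\qquad∎$$

## 6 Discussion

For deterministic algorithms, stability and EF1 rule out every fixed approximation of Pareto optimality. With a random seed, they are compatible with an arbitrarily good approximation, for any number of agents, and with a failure probability that vanishes linearly in the size of the mistakes. Theorem 1 shows that exact Pareto optimality is out of reach once there are three agents.

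Two questions remain. First, can the rate in Theorem 3 be made polynomial in $n$? Our proof loses a factor of $(6m)^3$ at each join, and we do not know whether some such loss is unavoidable. Second, Theorem 1 allows one agent to be affected by another's mistake. It leaves open whether a lottery over EF1 and PO allocations can make each agent's expected utility continuous in her own report.

## A Omitted proof: the running time in Theorem 3

Fix $n$. Then $1/\delta$ and $1/\rho$ are polynomial in $m$ and $1/\varepsilon$.

**Rounding.** As $s$ ranges over $[1,1+\rho)$, each $z(x)$ takes at most two values. Which one occurs is decided by comparing $s$ with one rational number. If the seed is generated bit by bit, each comparison needs a constant expected number of random bits. The numbers $\hat v_i(g)$ are rational and have polynomial length.

**The initial allocation.** We use the standard trimmed dynamic program for a fixed number of agents (see [NNRR14]). Assign the goods one at a time in all $n$ ways. After each good, keep one partial allocation for each box of utility vectors in a geometric grid of ratio $1+\delta/(nm)$, treating zero as a separate value.

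Each of the $m$ rounds loses at most this ratio in each agent's utility. So the Nash product loses a factor of at most $(1+\delta/(nm))^{nm}\le e^\delta$. The number of boxes is polynomial.

**The loop.** There are at most $2n(m+1)$ iterations, and only the redraft needs explanation. There are at most $m^n$ vectors of bundle sizes. Whether a given vector can be realized under the thresholds is a bipartite matching problem with capacities. So we can list the realizable vectors of maximum product.

We then fix the entries $\pi_{r,j}$ in order, each at the smallest value that can still be completed. Fixing an agent's first $r$ entries assigns certain goods to her and forbids her certain others. Each test is therefore again a matching problem, one for each listed vector. There are at most $nm$ entries, each with $m+1$ possible values, so the total time is polynomial. ∎
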